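\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
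\newcommand{\bom}{\boldsymbol{\omega}}

\begin{document}

\title{\Large\textbf{Sharp Tail Aggregation Bounds for the Directional Multivariate Value at Risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directional multivariate value at risk (\textit{VaR}) of Torres, Lillo and Laniado assigns to a loss vector in $\RR^n$ the vertex of an oriented orthant of probability $\alpha$. It was stated to be subadditive for small $\alpha$, in the direction of the mean, for two jointly regularly varying losses with equal means and tail index $\beta>1$. We show that this is false for every $n\ge2$ and $\beta>1$, even up to a constant factor. We then establish what holds instead for $k$ losses that are regularly varying on a common scale with index $\beta>1$, with arbitrary means and in any direction. When each loss has a non-degenerate tail in the orthant, we give a necessary and sufficient condition for asymptotic subadditivity under every jointly regularly varying dependence. The worst asymptotic \textit{VaR} of the sum is at most a bound $B$ built from univariate \textit{VaR}s. For identical tails it is at least $(1-\frac{n-1}{k})_+^{1-1/\beta}B$, and both bounds are optimal for all $n$, $k$ and $\beta$. Finally, if the orthant may be rotated to suit a jointly regularly varying portfolio, asymptotic subadditivity holds up to a constant depending only on $n$ and $\beta$. We find this constant within a factor $\pi/2$. For proportional tails, no constant is needed.
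\end{abstract}

\section{Introduction}

Value at risk (\textit{VaR}) is the usual basis for capital requirements, although it lacks the subadditivity asked of a coherent risk measure in \cite{artzner}. A common answer to this objection is that the defect disappears in the tail: for real losses that are jointly regularly varying with index $\beta>1$, the \textit{VaR} is asymptotically subadditive (see \cite{elw,mainik,danielsson}). Recently, \cite{chen} treated real losses with heterogeneous tails under Archimedean dependence.

When each loss is a vector, several extensions of the \textit{VaR} are available. For instance, \cite{ep} used level surfaces of the distribution and survival functions, and bounded them for sums of vectors with given laws, while \cite{cousin} reduced those surfaces to a point. Torres, Lillo and Laniado \cite{tll} proposed the directional multivariate \textit{VaR}, in which the orthant is oriented by the manager. Their principal result is a tail subadditivity property [\cite{tll}, Property 3.9]; we refer throughout to the version of February 2015. It says that if $\bX$ and $\bY$ have the same mean $\mathbf m$, and $(\bX,\bY)$ is regularly varying with index $\beta>1$ and non-degenerate tails, then for small $\alpha$,
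\begin{equation}\label{claim}
VaR_\alpha^{\bu}(\bX+\bY)\preceq_{\bu}VaR_\alpha^{\bu}(\bX)+VaR_\alpha^{\bu}(\bY),\qquad \bu=\mathbf m/|\mathbf m|.
\end{equation}

In this paper, we show that (\ref{claim}) fails in every dimension $n\ge2$, and we replace it by results that need no condition on the means and allow any number $k$ of losses. We always assume that the losses are regularly varying on a common scale with index $\beta>1$. For any prescribed direction, we identify the worst asymptotic \textit{VaR} of the sum. For non-degenerate tails, we characterize the laws for which it does not exceed the sum of the individual \textit{VaR}s (Theorem \ref{th:worst}). Our main result, Theorem \ref{th:sharp}, compares this worst case with a sum of univariate \textit{VaR}s. The gap does not grow with $k$, and for identical tails we obtain the exact constants. We also ask whether merging is useful in at least one orientation of the orthant. For jointly regularly varying losses, this is asymptotically true when the tails are proportional, and in general it is true only up to a constant, which we determine within a factor $\pi/2$ (Theorem \ref{th:dir}).

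Several ingredients come from earlier work. The upper bound in Theorem \ref{th:sharp} is the Minkowski argument of \cite{danielsson,tll}, applied to half-spaces; our contribution there is the lower bounds and their optimality. Approaching a worst case by couplings with nearly constant sum is a known device for the univariate \textit{VaR} (see \cite{wang}). Our couplings combine a change of measure with the vertex count behind the Shapley--Folkman lemma \cite{starr} and with iterated rounding in the style of \cite{beck}. The constraint on spectral measures that we use is the homogeneous marginal constraint of \cite{lms}. Related problems are the tails of cyclically monotone couplings \cite{devalk,reber} and the joint tails of sums of independent vectors \cite{das}.

Section 2 fixes the notation and reduces the directional \textit{VaR} to a scalar quantile. Section 3 gives the counterexample and the criterion for subadditivity. The comparison with the univariate \textit{VaR} is made in Section 4, and the choice of the direction is studied in Section 5. Section 6 concludes, and the Appendix contains the proofs.

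\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\bZ\|_p=(\E|\bZ|^p)^{1/p}$, $\be_1,\dots,\be_n$ for the canonical basis and $\be=n^{-1/2}[1,\dots,1]'$. We fix $\beta>1$ and put $\gamma=\beta/(\beta-1)$. For a real loss $T$, $VaR_{1-\alpha}(T)=\inf\{t:\PP[T\ge t]\le\alpha\}$.

\begin{Definition}[\cite{tll}]
Let $R$ be an orthogonal matrix and $\bu=R'\be$. Write $\bx\preceq_\bu\by$ if $R\bx\le R\by$ componentwise, and let $\mathfrak C_\bx=\{\bz:\bx\preceq_\bu\bz\}$. For an integrable $\bX$ and $0<\alpha<1$,
\[
VaR^\bu_\alpha(\bX)=\partial\{\bx:\PP[\bX\in\mathfrak C_\bx]\le\alpha\}\cap\{\E[\bX]+\lambda\bu:\lambda\in\RR\}.
\]
\end{Definition}

For $n\ge3$ the vector $\bu$ does not determine the orthant, so we take $R$ as the parameter and call it the \textit{orientation}. The classical direction $\be$ corresponds to $R=I$. Let $\Delta_R=\{\bw:R\bw\ge0,\ \bw'\bu=1\}$ and
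\[
\psi_R(\bx)=\sqrt n\,\min_i[R\bx]_i=\min_{\bw\in\Delta_R}\bw'\bx,\qquad |\bx|_R=\sqrt n\,\max_i|[R\bx]_i|.
\]
The function $\psi_R$ is positively homogeneous, superadditive and $1$-Lipschitz for $|\cdot|_R$.

\begin{Lemma}\label{lem:scalar}
$VaR^\bu_\alpha(\bX)$ is the single point $\E[\bX]+\lambda_\alpha(\bX)\bu$, where
\[
\lambda_\alpha(\bX)=VaR_{1-\alpha}\big(\psi_R(\bX-\E[\bX])\big).
\]
\end{Lemma}

Hence, for $\bS=\bX_1+\dots+\bX_k$ and whatever the means are,
\begin{equation}\label{sub}
VaR^\bu_\alpha(\bS)\preceq_\bu\sum_jVaR^\bu_\alpha(\bX_j)\quad\Longleftrightarrow\quad\lambda_\alpha(\bS)\le\sum_j\lambda_\alpha(\bX_j).
\end{equation}

Next, fix a scale $\phi>0$ that is regularly varying at infinity with exponent $1/\beta$. Without loss of generality it is continuous and strictly increasing, and we set $\chi=1/\phi^{-1}$.

\begin{Definition}
A random vector $\bX$ is regularly varying, with spectral measure $\sigma$, if $\sigma$ is a finite measure on the unit sphere and, for every $r>0$,
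\[
t\,\PP\big[|\bX|>r\phi(t),\ \bX/|\bX|\in\cdot\,\big]\to r^{-\beta}\sigma\quad\text{weakly as }t\to\infty.
\]
We allow $\sigma=0$, which covers lighter tails. For $\|\bZ\|_\beta<\infty$, let $\sigma[\bZ]=\E[\,|\bZ|^\beta;\ \bZ\neq\mathbf 0,\ \bZ/|\bZ|\in\cdot\,]$. We call $\bZ$ a spectral vector of $\bX$ if $\sigma[\bZ]=\sigma$.
\end{Definition}

We use two standard facts (see \cite{hult,resnick}). First, the definition is equivalent to $\E f(\bX/r)/\chi(r)\to\int f\,d\mu$ as $r\to\infty$, for all bounded continuous $f$ vanishing near the origin, where $\mu=\beta\rho^{-\beta-1}d\rho\otimes\sigma$ in polar coordinates. Second, $h(\bZ)$ is a spectral vector of $h(\bX)$ for any continuous positively homogeneous map $h$, and adding to $\bX$ a vector with zero spectral measure does not change $\sigma$. Inverting the tail probabilities, we obtain, as $\alpha\to0$,
\begin{equation}\label{limit}
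\frac{\lambda_\alpha(\bX)}{\phi(1/\alpha)}\to\Lambda_R(\bZ):=\|\psi_R(\bZ)_+\|_\beta,\qquad
\frac{VaR_{1-\alpha}(\bw'\bX)}{\phi(1/\alpha)}\to\|(\bw'\bZ)_+\|_\beta.
\end{equation}

In the rest of the paper, each of $\bX_1,\dots,\bX_k$ is regularly varying in $\RR^n$ on the scale $\phi$, with spectral measure $\sigma_j$ and spectral vector $\bTh_j$. A \textit{coupling} is a joint law with these $k$ marginal laws. It is \textit{jointly regularly varying} if $(\bX_1,\dots,\bX_k)$ is regularly varying in $\RR^{nk}$.

\section{Tail Subadditivity of the Directional \textit{VaR}}

We begin by testing (\ref{claim}) on multivariate Pareto losses. Let $E_i,\tilde E_i$ be standard exponential variables and $V$ a standard gamma variable with shape $\beta$, all independent.

\begin{Proposition}\label{prop:false}
For $n\ge2$, $\beta>1$ and $0<\varepsilon\le1$, let
\[
\bX=\frac{[\varepsilon E_1,E_2,\dots,E_n]'}{V}+\frac{1-\varepsilon}{\beta-1}\be_1,\qquad
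\bY=\frac{[\tilde E_1,\varepsilon\tilde E_2,\tilde E_3,\dots,\tilde E_n]'}{V}+\frac{1-\varepsilon}{\beta-1}\be_2.
\]
The pair $(\bX,\bY)$ is absolutely continuous and regularly varying with index $\beta$, and its limit measure charges every open subset of $(0,\infty)^{2n}$. Both means equal $\sqrt n\,\be/(\beta-1)$. In the classical direction $\be$,
\[
\lim_{\alpha\to0}\frac{\lambda_\alpha(\bX+\bY)}{\lambda_\alpha(\bX)+\lambda_\alpha(\bY)}\ge\frac1{2n\varepsilon}.
\]
For $n=\beta=2$ and $\varepsilon=1$, the limit is $3/(2\sqrt2)>1$.
\end{Proposition}

Thus no constant factor repairs (\ref{claim}), and it already fails for the standard four-dimensional Pareto law with index $2$. In the proof given in \cite{tll}, the limit measure of the orthant $(1/n,\infty)^n$ is computed by integrating $(\sum_ix_i)^\beta$ against the spectral measure. That integrand belongs to a half-space. The orthant requires $(n\min_ix_i)^\beta$, and the minimum is superadditive.

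To see when subadditivity does hold, fix any orientation $R$ and define
\[
a_j=\Lambda_R(\bTh_j),\qquad A=\sum_ja_j,\qquad
W=\sup\Big\{\Lambda_R\Big(\sum_j\bZ_j\Big):\sigma[\bZ_j]=\sigma_j\text{ for all }j\Big\}.
\]
By (\ref{limit}), $A$ is the limit of $\sum_j\lambda_\alpha(\bX_j)/\phi(1/\alpha)$. Let $K_j=\{r\bx:r\ge0,\ \bx\in\operatorname{supp}\sigma_j\}$.

\begin{Theorem}[Worst Case and Subadditivity Criterion]\label{th:worst}\
\begin{enumerate}[(i)]
\item Every coupling, jointly regularly varying or not, satisfies
\[
\liminf_{\alpha\to0}\lambda_\alpha(\bS)/\phi(1/\alpha)\le W.
\]
For some jointly regularly varying coupling, $\lambda_\alpha(\bS)/\phi(1/\alpha)\to W$.
\item We always have $W\ge A$. If all the $a_j$ are positive, then $W=A$ if and only if
\begin{equation}\label{crit}
\psi_R\Big(\sum_j\bx_j\Big)_+^\beta\le\sum_j\Big(\frac A{a_j}\Big)^{\beta-1}\psi_R(\bx_j)_+^\beta\qquad\text{for all }\bx_j\in K_j.
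\end{equation}
\end{enumerate}
\end{Theorem}

Suppose that all $a_j>0$. Under (\ref{crit}), $\lim\lambda_\alpha(\bS)/\sum_j\lambda_\alpha(\bX_j)\le1$ for every jointly regularly varying coupling. Otherwise, one such coupling violates the inequalities in (\ref{sub}) for all small $\alpha$. For $n=1$, (\ref{crit}) follows from H\"older's inequality, and we recover the univariate theorem. For $n\ge2$ it is restrictive: if $\psi_R(\bx_j)=a_j$, it forces $R\bx_1,\dots,R\bx_k$ to have their smallest entry at a common index. In particular, it fails whenever two of the cones $K_j$ contain the orthant $\mathfrak C_{\mathbf 0}$.

\section{Comparison of the Worst Case and the univariate \textit{VaR}}

Since $A$ is in general too small, we look for a bound that can still be computed from each loss separately. Let
\[
B=\min_{\bw\in\Delta_R}\sum_j\|(\bw'\bTh_j)_+\|_\beta
=\min_{\bw\in\Delta_R}\ \lim_{\alpha\to0}\frac{\sum_jVaR_{1-\alpha}(\bw'\bX_j)}{\phi(1/\alpha)},
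\qquad c_j=\big\||\bTh_j|_R\big\|_\beta.
\]
Finding $B$ is a convex problem in $n-1$ variables, whereas $W$ is a supremum over laws on $\RR^{nk}$.

\begin{Theorem}[Sharp Aggregation Bounds]\label{th:sharp}
For every $n,k\ge1$, every $\beta>1$ and every orientation $R$:
\begin{enumerate}[(i)]
\item $B-(n-1)\max_jc_j\le W\le B$.
\item If each measure in the list $\sigma_1,\dots,\sigma_k$ appears in it at least $m$ times, then
\begin{equation}\label{sharp}
\Big(1-\frac{n-1}m\Big)_+^{1-1/\beta}B\le W\le B.
\end{equation}
\item For $m=k$ both constants are optimal. That is, over all $\sigma_1=\dots=\sigma_k$ with $B>0$, the ratio $W/B$ has infimum $(1-\frac{n-1}k)_+^{1-1/\beta}$ and maximum $1$.
\end{enumerate}
\end{Theorem}

For $n=1$ we have $A=W=B$. In higher dimension it is $B$, and not $A$, that describes the worst case of a large portfolio, since the error in (i) is the size of at most $n-1$ positions. The next statement follows at once from Theorems \ref{th:worst} and \ref{th:sharp}.

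\begin{Corollary}
Let $\sigma_1=\dots=\sigma_k$ with $a_1>0$, and put $\kappa=\min_{\bw\in\Delta_R}\|(\bw'\bTh_1)_+\|_\beta/a_1$. Every jointly regularly varying coupling satisfies
\[
\lim_{\alpha\to0}\frac{\lambda_\alpha(\bS)}{\sum_j\lambda_\alpha(\bX_j)}\le\kappa,
\]
and for one of them the limit is at least $(1-\frac{n-1}k)_+^{1-1/\beta}\kappa$. Hence, for each such spectral measure, $\kappa$ is the smallest subadditivity constant valid for all $k$.
\end{Corollary}

For some families the upper bound is reached with only two losses. This is so for multivariate Student laws, which have Gaussian spectral vectors.

\begin{Proposition}\label{prop:student}
If $k\ge2$ and all the $\bTh_j$ have the same non-singular centered Gaussian law, then $W=B$.
\end{Proposition}

For instance, spherical Student losses with $n=\beta=2$ have $W/A=\sqrt{\pi/(\pi-2)}\approx1.66$ in every direction.

\section{Directional \textit{VaR} and the choice of the direction}

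Inequality (\ref{claim}) was meant to supply one direction in which merging is useful. We now let the orientation depend on the portfolio. In this section, a \textit{portfolio} is a jointly regularly varying vector $(\bX_1,\dots,\bX_k)$ with a non-zero spectral vector $(\bZ_1,\dots,\bZ_k)$. We write
\[
s(R)=\Lambda_R\Big(\sum_j\bZ_j\Big),\qquad A(R)=\sum_j\Lambda_R(\bZ_j).
\]
By (\ref{limit}), the inequalities in (\ref{sub}) hold for all small $\alpha$ if $s(R)<A(R)$, and they fail for all small $\alpha$ if $s(R)>A(R)$. Let $\bom$ be uniform on the unit sphere of $\RR^n$, and set
\[
p=\|\psi_I(\bom)_+\|_\beta,\quad\tau=\|(\be'\bom)_+\|_\gamma,\quad
L=\frac{p\,\tau}{\E[\psi_I(\bom)_+]},\quad H=\frac{p\,\tau}{\E[\psi_I(\bom)_+\,\be'\bom]}.
\]
These constants depend only on $n$ and $\beta$.

\begin{Theorem}[Best Orientation]\label{th:dir}\
\begin{enumerate}[(i)]
\item Suppose that the tails of a portfolio are proportional: $\sigma_j=t_j^\beta\sigma_0$, with $t_j>0$ and $\sum_jt_j=1$. Then $s<A$ on a non-empty open set of orientations, unless $\bZ_j=t_j\sum_i\bZ_i$ almost surely for all $j$, in which case $s\equiv A$.
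\item Every portfolio has an orientation with $A(R)>0$ and
\[
s(R)\le\min\{H,\,k^{1-1/\beta}\}\,A(R).
\]
\item For every $0<L_0<L$ there is a portfolio, with $k$ large, such that $s(R)>L_0A(R)>0$ for all $R$.
\item $L\le H\le\frac\pi2L$. Moreover, $L>1$ if $n\ge2$ and $\beta\ge2$. For fixed $\beta>1$, $L$ is of exact order $2^{n(1-1/\beta)}/\sqrt n$ as $n\to\infty$.
\end{enumerate}
\end{Theorem}

Therefore, the best constant that a choice of orientation guarantees for all portfolios lies between $L$ and $\frac\pi2L$. Part (i) applies to identically distributed losses. Its proportionality assumption cannot be removed, even for two bivariate losses.

\begin{Proposition}\label{prop:pair}
For $n=k=2$ and every sufficiently large $\beta$, there is a portfolio with $s(R)>A(R)>0$ for all $R$.
\end{Proposition}

\section{Conclusions}

In dimension $n\ge2$, regular variation with index $\beta>1$ does not make the directional \textit{VaR} subadditive in the tail, and the means play no role in the question. For non-degenerate tails, condition (\ref{crit}) describes the laws for which asymptotic subadditivity survives every jointly regularly varying dependence. In general, the sum of the directional \textit{VaR}s should be replaced by the bound $B$, whose accuracy is given by Theorem \ref{th:sharp}.

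Our results are of first order. They do not decide (\ref{sub}) when the two sides are asymptotically equal, and without joint regular variation they control only a lower limit. We also leave open the exact constant in Section 5, and whether it equals $1$ when $n$ is fixed and $\beta$ is close to $1$.

\section*{Appendix}

When $R$ is fixed, we write $\psi$, $\Lambda$ and $\Delta$ without the subscript.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scalar}}]
Put $T=\psi(\bX-\E[\bX])$ and $\bx_\lambda=\E[\bX]+\lambda\bu$, so that $\{\bX\in\mathfrak C_{\bx_\lambda}\}=\{T\ge\lambda\}$. If $\lambda>\tilde\lambda>\lambda_\alpha(\bX)$, every $\by$ near $\bx_\lambda$ satisfies $\bx_{\tilde\lambda}\preceq_\bu\by$, and so $\PP[\bX\in\mathfrak C_\by]\le\PP[T\ge\tilde\lambda]\le\alpha$. Likewise, if $\lambda<\lambda_\alpha(\bX)$, then $\PP[\bX\in\mathfrak C_\by]>\alpha$ for all $\by$ near $\bx_\lambda$. Hence $\bx_\lambda$ is a boundary point exactly when $\lambda=\lambda_\alpha(\bX)$.
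\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:false}}]
We have $\E[1/V]=1/(\beta-1)$, which gives the means. Also, $r^\beta\PP[1/V>r]$ is bounded and tends to $1/\Gamma(\beta+1)$. Condition on the numerators and use dominated convergence. This shows that the pair of numerators is a spectral vector of $(\bX,\bY)$ for $\phi(t)=(t/\Gamma(\beta+1))^{1/\beta}$. That pair has a positive density on $(0,\infty)^{2n}$.

Each numerator has $\Lambda\le\sqrt n\,\varepsilon\|E_1\|_\beta$, while their sum has
\[
\Lambda\ge\sqrt n\,\|\min\{\tilde E_1,E_2,\dots,E_n\}\|_\beta=\sqrt n\,\|E_1\|_\beta/n.
\]
The bound follows from (\ref{limit}). For $n=\beta=2$ and $\varepsilon=1$,
\[
\E\big[\min_iE_i^2\big]=\frac12,\qquad\E\big[\min_i(E_i+\tilde E_i)^2\big]=\int_0^\infty2t(1+t)^2e^{-2t}dt=\frac94,
\]
so the limit is $\frac32/\sqrt2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:worst}}]
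Let $\Pi$ be the set of finite measures $\sigma$ on the unit sphere of $\RR^{nk}$ such that $\int h(\bx_j)^\beta d\sigma=\int h^\beta d\sigma_j$ for all $j$ and all continuous positively homogeneous $h\ge0$. Every finite measure on the sphere is $\sigma[\bZ]$ for some $\bZ$ of constant norm. Therefore,
\[
W^\beta=\sup_{\sigma\in\Pi}\int\psi\Big(\sum_j\bx_j\Big)_+^\beta d\sigma.
\]
The set $\Pi$ is non-empty and weakly closed. Its masses are bounded, because $1\le k^{\beta-1}\sum_j|\bx_j|^\beta$ on the sphere. So the supremum is attained.

\textit{Step 1: the bound for an arbitrary coupling.} Write $\bX=(\bX_1,\dots,\bX_k)$, and let $f$ be bounded, continuous and zero near the origin of $\RR^{nk}$. Since $\PP[|\bX|>r]\le\sum_j\PP[|\bX_j|>r/k]$, the function $\E f(\bX/r)/\chi(r)$ is bounded on a half-line $[r_0,\infty)$. Along a fixed free ultrafilter on the integers $N$, define
\[
J(f)=\lim_N\frac1{\log N}\int_{r_0}^N\frac{\E f(\bX/r)}{\chi(r)}\,\frac{dr}r.
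\]
This is a positive linear functional. On compactly supported $f$ it is therefore integration against a Radon measure $\nu$ on $\RR^{nk}\setminus\{\mathbf0\}$. The representation extends to all our $f$, because $\limsup_r\PP[|\bX|>Mr]/\chi(r)=O(M^{-\beta})$.

From $\chi(r/c)/\chi(r)\to c^\beta$ we get $J(f(c\,\cdot))=c^\beta J(f)$ for $c>0$. Hence $\nu=\beta\rho^{-\beta-1}d\rho\otimes\sigma$ for a finite measure $\sigma$. Testing with functions of the single block $\bx_j$ shows that $\sigma\in\Pi$.

Suppose that $0<\ell_0<\ell<\liminf\lambda_\alpha(\bS)/\phi(1/\alpha)$. Then $\PP[\psi(\bS)\ge\ell r]\ge\chi(r)$ for all large $r$. Choose $f$ between the indicators of $\{\psi(\sum_j\bx_j)\ge\ell\}$ and $\{\psi(\sum_j\bx_j)>\ell_0\}$. We obtain $1\le J(f)\le\ell_0^{-\beta}W^\beta$. Thus $\ell_0\le W$, which proves the bound.

\textit{Step 2: matching two laws.} We claim that two vectors $\bY,\tilde\bY$ with the same spectral measure can be coupled so that $\PP[|\bY-\tilde\bY|>r]=o(\chi(r))$.

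The shell $\{1<|\bx|\le2\}$ has arbitrarily fine finite partitions into continuity sets of the common limit measure. By a diagonal argument, it has finite partitions $\mathcal P_l$, $l\ge0$, with mesh $\varepsilon_l\to0$ and
\[
\delta_l:=\frac1{\chi(2^l)}\sum_{C\in\mathcal P_l}\big|\PP[\bY\in2^lC]-\PP[\tilde\bY\in2^lC]\big|\to0.
\]
The sets $2^lC$ and the closed unit ball partition $\RR^n$ into cells. Couple the vectors so that, for each cell $D$, both lie in $D$ with probability $\min\{\PP[\bY\in D],\PP[\tilde\bY\in D]\}$. For large $N$, the probability that they lie in different cells and one of them has norm above $2^N$ is at most $\sum_{l\ge N}\delta_l\chi(2^l)$. This is $o(\chi(2^N))$, since $\chi(2^{l+1})/\chi(2^l)\to2^{-\beta}$. If they lie in the same cell $2^lC$, then $|\bY-\tilde\bY|\le\varepsilon_l2^l\le\varepsilon_l|\bY|$. So for any $\varepsilon>0$ and large $r$, sharing a cell while $|\bY-\tilde\bY|>r$ forces $|\bY|>r/\varepsilon$. Letting $r\to\infty$ and then $\varepsilon\to0$ proves the claim.

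\textit{Step 3: attainment.} Let $\bZ=(\bZ_1,\dots,\bZ_k)$ have constant norm and attain $W$. Let $U$ be uniform on $(0,1)$ and independent of $\bZ$. Then $\tilde\bX=\phi(1/U)\bZ$ has spectral vector $\bZ$, and its block $\tilde\bX_j$ has spectral measure $\sigma_j$. Draw each $\bX_j$ from its conditional law given $\tilde\bX_j$ in the coupling of Step 2. The difference $\bX-\tilde\bX$ has zero spectral measure, so $\bZ$ is a spectral vector of $\bX$. Now (\ref{limit}) completes (i).

\textit{Step 4: $W\ge A$.} Given two random vectors in $\RR^{nk}$, choose one of them by a fair coin and multiply it by $2^{1/\beta}$. This operation adds the spectral measures of the blocks, and it adds the values of $\Lambda(\sum_j\bZ_j)^\beta$. Hence $W^\beta$ is a superadditive function of $(\sigma_1,\dots,\sigma_k)$. In particular,
\begin{equation}\label{mono}
W\ge\Lambda\Big(\sum_j\bZ_j\Big)\qquad\text{whenever }\sigma[\bZ_j]\le\sigma_j\text{ for all }j.
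\end{equation}
If $a_j=0$, take $\bZ_j=\mathbf0$. Otherwise, give $\bZ_j$ the law of $a_j\bTh_j/\psi(\bTh_j)$ under the probability with density $\psi(\bTh_j)_+^\beta/a_j^\beta$. Then $\sigma[\bZ_j]$ is the restriction of $\sigma_j$ to $\{\psi>0\}$, and $\psi(\bZ_j)=a_j$. By superadditivity, $\psi(\sum_j\bZ_j)\ge A$, and so $W\ge A$.

\textit{Step 5: the criterion.} If $\sigma[\bZ_j]=\sigma_j$, then $\bZ_j\in K_j$ almost surely. Taking expectations in (\ref{crit}) gives $W^\beta\le\sum_j(A/a_j)^{\beta-1}a_j^\beta=A^\beta$.

Conversely, suppose that (\ref{crit}) fails at $(\bx_1,\dots,\bx_k)$. Let $\bY_j=\mathbf0$ if $\bx_j=\mathbf0$. Otherwise, let $\bY_j$ have norm $|\bx_j|$ and a direction drawn from $\sigma_j$ conditioned on a small neighborhood of $\bx_j/|\bx_j|$. Put $d_j=\Lambda(\bY_j)^\beta$ and $d=\Lambda(\sum_j\bY_j)^\beta$. By continuity, $d>\sum_j(A/a_j)^{\beta-1}d_j$ if the neighborhoods are small enough. For small $\delta>0$ we have $\delta\sigma[\bY_j]\le\sigma_j$. Use the superadditivity of $W^\beta$, and apply Step 4 to the measures $\sigma_j-\delta\sigma[\bY_j]$:
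\[
W^\beta\ge\delta d+\Big(\sum_j(a_j^\beta-\delta d_j)^{1/\beta}\Big)^\beta
=A^\beta+\delta\Big(d-\sum_j(A/a_j)^{\beta-1}d_j\Big)+o(\delta).
\]
Hence $W>A$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:sharp}}]
For $\bw\in\Delta$ we have $\psi(\sum_j\bZ_j)_+\le\sum_j(\bw'\bZ_j)_+$. Minkowski's inequality then gives $W\le B$. We turn to the lower bounds.

\textit{Step 1: reduction to finitely many atoms.} Let $F$ be a measurable map of the sphere into a finite subset of itself, moving each point by at most $\varepsilon$. Replace each $\sigma_j$ by $\sigma_j^\varepsilon=\sigma_j\circ F^{-1}$. Equal measures remain equal, and $B$ and the $c_j$ change by $O(\varepsilon)$. Suppose that $\sigma[\bZ_j^\varepsilon]=\sigma_j^\varepsilon$. Let $\bZ_j$ have the same norm as $\bZ_j^\varepsilon$, and a direction drawn from $\sigma_j$ conditioned on $F^{-1}\{\bZ_j^\varepsilon/|\bZ_j^\varepsilon|\}$. Then $\sigma[\bZ_j]=\sigma_j$ and $|\bZ_j-\bZ_j^\varepsilon|\le\varepsilon|\bZ_j^\varepsilon|$. So the value of $W$ for the new measures is at most $W+O(\varepsilon)$. We may therefore assume that
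\[
\sigma_j=\sum_l|\bx_{jl}|^\beta\,\delta_{\bx_{jl}/|\bx_{jl}|}
\]
for finitely many non-zero vectors $\bx_{jl}$, using the same vectors for equal measures.

\textit{Step 2: a change of measure.} Let $b_j(\bw)=\|(\bw'\bTh_j)_+\|_\beta$. By H\"older's inequality,
\[
b_j(\bw)=\max\Big\{\sum_l\xi_{jl}\,\bw'\bx_{jl}:\ \xi_{jl}\ge0,\ \sum_l\xi_{jl}^\gamma\le1\Big\}.
\]
Require equal measures to have equal coefficients $\xi_{jl}$; this does not change the maximum of the sum over $j$. The bilinear function $\sum_{j,l}\xi_{jl}\bw'\bx_{jl}$ is defined on a product of compact convex sets, so it has a saddle point $(\bw,\xi)$, with value $B$. Fix this point, and put $b_j=b_j(\bw)$ and $\bg_j=\sum_l\xi_{jl}\bx_{jl}$. Then
\begin{equation}\label{saddle}
\psi\Big(\sum_j\bg_j\Big)=B,\qquad\bw'\bg_j=b_j.
\end{equation}
Let $P_j$ be the probability that gives mass $\xi_{jl}^\gamma$ to the point $\xi_{jl}^{1-\gamma}\bx_{jl}$ whenever $\xi_{jl}>0$, and any remaining mass to $\mathbf0$. Its mean is $\bg_j$. Write $\sigma[P]$ for $\sigma[\bZ]$ when $\bZ$ has law $P$. Since $\gamma+\beta(1-\gamma)=0$, we have $\sigma[P_j]\le\sigma_j$.

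Moreover, $P_j$ is carried by the hyperplane $\{\bw'\bz=b_j\}$; note that $\bw\ne\mathbf0$. Indeed, if $b_j>0$, equality in H\"older's inequality gives $\xi_{jl}=((\bw'\bx_{jl})_+/b_j)^{\beta-1}$. Then no mass remains for $\mathbf0$, and the atoms are $b_j\bx_{jl}/\bw'\bx_{jl}$. If $b_j=0$, then $\bw'\bx_{jl}\le0$ for all $l$, and (\ref{saddle}) forces equality whenever $\xi_{jl}>0$.

\textit{Step 3: proof of (ii).} We may assume $m\ge n$, since otherwise the lower bound is zero. Consider a class of $q\ge m$ indices with the same spectral measure. They share a law $P$, with atoms $\bz_l$ and mean $\bg$. Put $r=q-n+1$, and consider the polytope of arrays $(p_{il})$, $1\le i\le r$, such that
\[
p_{il}\ge0,\qquad\sum_lp_{il}=1\ \text{ for each }i,\qquad\sum_{i,l}p_{il}\bz_l=r\bg.
\]
The atoms lie in a hyperplane, so these equations have rank at most $r+n-1=q$. Each vertex therefore has at most $q$ positive entries. The array with entries $P\{\bz_l\}$ belongs to the polytope, so it is the expectation of a random vertex $(p_{il})$.

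List the vectors $p_{il}\bz_l$ with $p_{il}>0$, complete the list with zeros to length $q$, and permute it uniformly at random. The resulting vectors $\bY_1,\dots,\bY_q$ always add up to $r\bg$. As $p_{il}^\beta\le p_{il}$,
\[
\sigma[\bY_j]=\frac1q\sum_{i,l}\E[p_{il}^\beta]\,\sigma[\delta_{\bz_l}]\le\frac rq\,\sigma[P].
\]
Let $\theta=(1-\frac{n-1}m)^{1/\gamma}\le(r/q)^{1/\gamma}$ and $\bZ_j=\theta(q/r)\bY_j$. Then $\sigma[\bZ_j]\le\theta^\beta(q/r)^{\beta-1}\sigma[P]\le\sigma[P]$, and the $\bZ_j$ of the class add up to $\theta q\bg$. Doing this for each class, we get $\sum_{j=1}^k\bZ_j=\theta\sum_{j=1}^k\bg_j$. By (\ref{mono}) and (\ref{saddle}), $W\ge\theta B$.

\textit{Step 4: proof of (i).} List the atoms $\bz_{j1},\bz_{j2},\dots$ of $P_j$ by non-increasing norm $|\cdot|_R$. When $l$ is not the last index, let $P_{jl}$ be $P_j$ conditioned on the atoms after $\bz_{jl}$, and let $\bg_{jl}$ be its mean. By the ordering and $\sigma[P_j]\le\sigma_j$,
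\begin{equation}\label{rest}
|\bg_{jl}|_R\le\int|\bz|_R\,dP_j\le c_j.
\end{equation}
We run a random process on lists of laws $(Q_1,\dots,Q_k)$. Each $Q_j$ is either a point mass or \textit{undecided}, which means that $Q_j=p_j\delta_{\bz_{jl_j}}+(1-p_j)P_{jl_j}$ with $0<p_j<1$. We start from $Q_j=P_j$.

Suppose that at least $n$ laws are undecided, and select $n$ of them. The corresponding vectors $\bz_{jl_j}-\bg_{jl_j}$ are orthogonal to $\bw$. Hence they satisfy a non-trivial linear relation, with coefficients $\eta_j$. The numbers $t$ for which all $p_j+t\eta_j$ lie in $[0,1]$ form a compact interval with $0$ in its interior. Choose an endpoint $t$ at random, with mean zero, and replace $p_j$ by $p_j+t\eta_j$.

This move preserves the sum of the means of the $Q_j$, and it preserves the expectation of each $Q_j$. At least one law becomes a point mass, or becomes $P_{jl_j}$, which is a point mass or is undecided with a larger index. So after a bounded number of moves at most $n-1$ laws are undecided, and still $\E[Q_j]=P_j$.

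At that time, put $\bZ_j=\bz$ if $Q_j=\delta_\bz$, and $\bZ_j=p_j\bz_{jl_j}$ if $Q_j$ is undecided. Since $p_j^\beta\le p_j$, we have $\sigma[\bZ_j]\le\E\,\sigma[Q_j]=\sigma[P_j]\le\sigma_j$. Furthermore,
\[
\sum_j\bg_j-\sum_j\bZ_j=\sum_{j\text{ undecided}}(1-p_j)\bg_{jl_j}.
\]
By (\ref{saddle}) and (\ref{rest}), $\psi(\sum_j\bZ_j)\ge B-(n-1)\max_jc_j$ surely. Now (\ref{mono}) gives (i).

\textit{Step 5: proof of (iii).} After a rotation, take $R=I$. If $\sigma_j=\delta_\be$, then $W=B=k$. For the infimum, let $\sigma_j=M^\beta\sum_{i<n}\delta_{\be_i}+\delta_{\be_n}$. Each $\bw\in\Delta$ is non-negative with $\sum_iw_i=\sqrt n$, so H\"older's inequality gives
\[
B=k\min_{\bw\in\Delta}\Big(M^\beta\sum_{i<n}w_i^\beta+w_n^\beta\Big)^{1/\beta}\ge k\sqrt n\,\big(1+(n-1)M^{-\gamma}\big)^{-1/\gamma}.
\]
If $\sigma[\bZ_j]=\sigma_j$, each $\bZ_j$ is almost surely a non-negative multiple of a basis vector. When $\psi(\sum_j\bZ_j)>0$, each of $\be_1,\dots,\be_{n-1}$ must occur, so at most $k-n+1$ of the $\bZ_j$ have a non-zero last entry. Hence
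\[
\psi\Big(\sum_j\bZ_j\Big)\le\sqrt n\,(k-n+1)_+^{1/\gamma}\Big(\sum_j[\bZ_j]_n^\beta\Big)^{1/\beta}.
\]
As $\E([\bZ_j]_n^\beta)=1$, we get $W\le\sqrt n\,(k-n+1)_+^{1/\gamma}k^{1/\beta}$. Dividing by $B$ and letting $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:student}}]
Let $\bN$ have the common law, with covariance $\Sigma$. Let $\bw$ minimize $\bw'\Sigma\bw$ on $\Delta$, so that $B=k\|(\bw'\bN)_+\|_\beta$. For $\bv=\Sigma\bw/(\bw'\Sigma\bw)$, the first-order condition gives $\psi(\bv)=1$. The vector $\bN-(\bw'\bN)\bv$ is independent of $\bw'\bN$. Take $k$ independent copies $\bY_j$ of it, independent of $\bN$, with average $\bar\bY$. Each vector
\[
\bZ_j=(\bw'\bN)\bv+\sqrt{k/(k-1)}\,(\bY_j-\bar\bY)
\]
has the law of $\bN$, and $\sum_j\bZ_j=k(\bw'\bN)\bv$. Hence $W\ge B$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:dir}}]
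Let $dR$ be the Haar probability on the orthogonal group, let $\|\cdot\|_*$ be the norm of $L^\beta(dR)$, and put $\bT=\sum_j\bZ_j$. For fixed $\bz$, the vector $R\bz$ has the law of $|\bz|\bom$. By Fubini's theorem,
\begin{equation}\label{average}
\|s\|_*=p\|\bT\|_\beta,\qquad\|\Lambda_R(\bZ_j)\|_*=p\|\bZ_j\|_\beta.
\end{equation}

(i) Here $\Lambda_R(\bZ_j)=t_jA(R)$, so $\|A\|_*=p\sum_j\|\bZ_j\|_\beta\ge\|s\|_*$. The space $L^\beta$ of $\RR^n$-valued variables is strictly convex, and the norms $\|\bZ_j\|_\beta$ are proportional to the $t_j$. So equality holds only if $\bZ_j=t_j\bT$ for all $j$, and then $s\equiv A$. Otherwise $s(R)<A(R)$ for some $R$, and both functions are continuous.

(ii) Put $c=\E[\psi_I(\bom)_+\be'\bom]$ and $\bu_R=R'\be$. We first note that
\begin{equation}\label{reproduce}
\int\psi_R(\bz)_+\,\bu_R\,dR=c\,\bz\qquad\text{for all }\bz\in\RR^n.
\end{equation}
Indeed, the left side is positively homogeneous in $\bz$ and commutes with orthogonal maps, so it is a constant multiple of $\bz$. Taking the inner product with a unit vector $\bz$ identifies the constant.

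Let $\bV=|\bT|^{\beta-2}\bT$, with $\bV=\mathbf0$ when $\bT=\mathbf0$. Apply (\ref{reproduce}) to each $\bZ_j$, and use H\"older's inequality twice:
\begin{align*}
c\,\|\bT\|_\beta^\beta&=\int\sum_j\E\big[\psi_R(\bZ_j)_+\,\bV'\bu_R\big]\,dR
\le\int A(R)\,\|(\bV'\bu_R)_+\|_\gamma\,dR\\
&\le\|A\|_*\Big(\E\int(\bV'\bu_R)_+^\gamma\,dR\Big)^{1/\gamma}=\|A\|_*\,\tau\,\|\bT\|_\beta^{\beta-1}.
\end{align*}
Together with (\ref{average}), this gives $\|s\|_*\le H\|A\|_*$. Also by (\ref{average}),
\[
\|s\|_*\le\sum_j\|\Lambda_R(\bZ_j)\|_*\le k^{1/\gamma}\Big(\sum_j\|\Lambda_R(\bZ_j)\|_*^\beta\Big)^{1/\beta}\le k^{1/\gamma}\|A\|_*.
\]
The set $\{A>0\}$ has positive measure, so $s>\min\{H,k^{1/\gamma}\}A$ cannot hold on all of it.

(iii) Take unit vectors $\bx_1,\bx_2,\dots$ whose empirical measures converge to the uniform law, and let $\bZ_j=(\bx_j'\bom)_+^{\gamma-1}\bx_j$. These form a spectral vector of the portfolio $\bX_j=\phi(1/U)\bZ_j$, where $U$ is uniform on $(0,1)$ and independent of $\bom$. Since $(\gamma-1)\beta=\gamma$, we have $\Lambda_R(\bZ_j)=\tau^{\gamma-1}\psi_R(\bx_j)_+$. As $k\to\infty$,
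\[
\frac{A(R)}k\to\tau^{\gamma-1}\E[\psi_I(\bom)_+],\qquad
\frac\bT k\to\int(\bx'\bom)_+^{\gamma-1}\bx\,d\bx=\tau^\gamma\bom,
\]
where $d\bx$ is the uniform law. The limits are uniform in $R$ and $\bom$, because the summands are jointly continuous on compact sets. Hence $s(R)/k\to\tau^\gamma p$, and $s(R)/A(R)\to L$ uniformly in $R$.

(iv) Let $\bN$ be standard Gaussian in $\RR^n$ and $M=\min_i|N_i|$. The norm and the direction of $\bN$ are independent, and so are its signs and absolute values. Therefore
\[
c=2^{-n}\E[M|N_1|],\qquad\|\psi_I(\bom)_+\|_r=2^{-n/r}\sqrt n\,\frac{\|M\|_r}{\|\bN\|_r}\quad(r\ge1).
\]
Increasing functions of independent variables are positively correlated (Harris's inequality), so $\E[M|N_1|]\ge\sqrt{2/\pi}\,\E M$. Also $\E|\bN|\ge n^{-1/2}\sum_i\E|N_i|=\sqrt{2n/\pi}$. Thus $L/H=c/\E[\psi_I(\bom)_+]\ge2/\pi$. Since $\be'\bom\le1$, we have $L\le H$.

For $n\ge2$, the variable $\psi_I(\bom)_+$ is positive with probability $2^{-n}$ and is not constant on that event. H\"older's inequality gives $p>2^{n/\gamma}\E[\psi_I(\bom)_+]$. If $\beta\ge2$, then $\gamma\le2$ and $\tau^\gamma\ge\E(\be'\bom)_+^2=1/(2n)$. Hence $L>(2^{n-1}/n)^{1/\gamma}\ge1$.

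Finally, $\PP[nM>t]=\PP[|N_1|>t/n]^n$ converges to $e^{-t\sqrt{2/\pi}}$, and it is bounded by this limit because the normal tail is log-concave. So $\|M\|_\beta/\|M\|_1\to\Gamma(1+\beta)^{1/\beta}$. Since $\|\bN\|_r\sim\sqrt n$ and $\tau=\|(N_1)_+\|_\gamma/\|\bN\|_\gamma$,
\[
L\sim\Gamma(1+\beta)^{1/\beta}\,\|(N_1)_+\|_\gamma\,\frac{2^{n/\gamma}}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:pair}}]
Write $\bv(\theta)=[\cos\theta,\sin\theta]'$. If $\bu=\bv(\theta)$, then $\psi_R(\bv(t))=\cos(t-\theta)-|\sin(t-\theta)|$. For a large integer $N$, put $\delta=\pi/(3N)$ and
\[
D_1=\delta\big(\{2,4,5\}+[-\tfrac12,\tfrac12]+6\mathbb Z\big),\qquad D_2=\delta\big(\{0,1,3\}+6\mathbb Z\big).
\]
Let $\bZ_1,\bZ_2$ be independent unit vectors whose angles are uniform on $D_1$ and $D_2$ modulo $2\pi$, and take $\bX_j=\phi(1/U)\bZ_j$ as above. The two sets are $6\delta$-periodic and at distance $\delta/2$ from each other. Every $\theta$ is thus at least $\delta/4$ away from one of them, and for all $\beta$ and $R$,
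\[
0<A(R)\le\zeta:=1+\cos(\delta/4)-\sin(\delta/4).
\]
On the other hand, $\{2,4,5\}+\{0,1,3\}$ covers all residues modulo $6$, so $D_1+D_2=\RR$. By periodicity, we can write $2\theta=t_1+t_2$ with $t_j\in D_j$ and $|t_1-t_2|\le6\delta$. Then $\bv(t_1)+\bv(t_2)=2\cos(\frac{t_1-t_2}2)\bu$. So the essential supremum of $\psi_R(\bZ_1+\bZ_2)$ is at least $2\cos3\delta$, which exceeds $\zeta$ for large $N$. Fix such an $N$. The open sets $\{R:\|\psi_R(\bZ_1+\bZ_2)_+\|_\beta>\zeta\}$ increase with $\beta$ and cover the orthogonal group. By compactness, they equal the whole group for all large $\beta$.
\end{proof}

\end{document}
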